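\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\DE}{\overline{\mathrm{DE}}}
\newcommand{\hDE}{\widehat{\mathrm{DE}}}
\newcommand{\expit}{\operatorname{expit}}

\title{Limits of Doubly Robust Estimation of the Direct Effect Curve in Large Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under partial interference the direct effect of a vaccine is a function of coverage, and its value at zero coverage is the traditional measure of direct protection. We study which points of this curve can be estimated doubly robustly from $k$ groups of size $N$. Outcomes are bounded, and the propensity model is logistic with bounded i.i.d.\ covariates and a normal random intercept whose smallest admissible standard deviation is $\sigma$. With unrestricted interference, the effect at zero coverage ceases to be estimable at $\log N\sim\sigma(2\log k)^{1/2}$. Suppose instead that the number of treatments which must be looked up to determine an outcome obeys a given positive tail bound tending to zero. Then zero and full coverage can be estimated uniformly in $N$, and no other point of the curve can. For tails $\exp(-\lambda d^{\kappa})$, $0<\kappa\le1$, the minimax mean squared error at zero coverage is $k^{-1}\exp\{(\log N_*)^2/(2\sigma^2)\}$, up to powers of an explicit effective group size $N_*$ that is at most polylogarithmic in $k$. For polynomial tails, the worst case over $N$ is found up to powers of $\log k$. These rates are attained by bias correction estimators with suitable weights.
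\end{abstract}

\section{Introduction}

When vaccinating one person can protect another, the benefit of being vaccinated depends on how many others are vaccinated. Hudgens and Halloran (2008) defined direct and indirect effects for populations made up of groups that do not interfere with one another, and Tchetgen Tchetgen and VanderWeele (2012) gave inverse probability weighted (IPW) estimators for observational data. Liu et al.\ (2018) constructed doubly robust (DR) estimators, which need only one of two working models to be correct. Their propensity model is a logistic regression with a normal random intercept. In their discussion they stress that the direct effect is a curve indexed by coverage, that the traditional direct effect is its value at zero coverage, and that their methods allow robust inference about the curve.

Their theory keeps the distribution of group size fixed. In their cholera analysis, groups of more than 100 people were dropped for computational reasons, which left 14,589 of 121,982 individuals. This paper asks how much of the curve any method could recover in large groups. Zero coverage looks like the worst point, because the IPW weights there vanish unless a group contains at most one vaccinated person. It is shown below that, under a tail condition on the extent of interference, the two endpoints are the only points that can be estimated uniformly in group size. Matching upper and lower bounds at zero coverage are obtained for unrestricted interference, for exponential and stretched exponential tails, and for polynomial tails.

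Park and Kang (2022) and Lee, Zeng and Hudgens (2025) developed efficiency theory and data-adaptive estimators under partial interference, with bounded group sizes. The variance of IPW can be reduced by assuming that outcomes are additive, of low degree, or of a known low-rank form (Cortez-Rodriguez, Eichhorn and Yu, 2023; Zhang and Imai, 2023; Sengupta, Imai and Papadogeorgou, 2025; Loomba and Eckles, 2026). Kandiros, Harshaw and S\"avje (2026) and Karwa and Airoldi (2026) give minimax theory for experiments with a given network or exposure mapping, and the latter paper includes direct effects under partial interference. Here treatment is confounded, the propensity score is estimated and may be misspecified, the network is unobserved, and interactions of all orders are allowed.

The random intercept is used in the manner of identification at infinity (Chamberlain, 1986; Khan and Tamer, 2010), combined with polynomial extrapolation. Polynomial extrapolation in coverage was used for rollout experiments by Cortez, Eichhorn and Yu (2022). For extrapolation of analytic functions, see Demanet and Townsend (2019) and the preprint \emph{Extrapolation beyond overlap} (2026). The main lower bound uses Chebyshev polynomials in the way that Nisan and Szegedy (1994) used them to approximate the OR function.

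Section 2 sets out the models and the minimax risk. Section 3 treats IPW weights and unrestricted interference. Section 4 introduces new weights and gives the rates at zero coverage, and Section 5 treats the rest of the curve. Section 6 is a discussion. Proofs are in the Appendix.

\section{Notation, Assumptions and Estimands}

The data are i.i.d.\ copies $(X_i,A_i,Y_i)$, $i=1,\ldots,k$, of the covariates, binary treatments and outcomes of a group of $N$ individuals. Throughout, $k\ge100$ and $N\ge8$, and the group index is usually dropped. The potential outcome of individual $j$ under treatment vector $a=(a_j,a_{(-j)})$ is $Y_j(a)\in[0,1]$. Assume $Y_j=Y_j(A)$ and that $Y(a)$ is independent of $A$ given $X$ for each $a$. Let $m_j(a,x)=E\{Y_j(a)\mid X=x\}$. With $\pi(a_{(-j)};\alpha)=\prod_{l\ne j}\alpha^{a_l}(1-\alpha)^{1-a_l}$, define
\[
\mu_{a\alpha}=N^{-1}\sum_{j}\sum_{a_{(-j)}}E\{Y_j(a,a_{(-j)})\}\pi(a_{(-j)};\alpha),\qquad a=0,1.
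\]
The direct effect curve is $\DE(\alpha)=\mu_{1\alpha}-\mu_{0\alpha}$, $0\le\alpha\le1$.

In the \emph{propensity model}, the individual covariates $X_1,\ldots,X_N$ are i.i.d.\ from a fixed law with bounded support and nonsingular covariance. An unobserved intercept $b\sim N(\nu,\varsigma^2)$, with density $g$, is independent of $X$. Given $(X,b)$, treatments are independent with
\[
\Pr(A_j=1\mid X,b)=\expit(\gamma^TX_j+b).
\]
The parameter $\vartheta=(\gamma,\nu,\varsigma)$ lies in a compact box $\Theta$ with nonempty interior, and $\sigma>0$ is the smallest value of $\varsigma$ in $\Theta$. Write $f_\vartheta$ for treatment probabilities and $E_\vartheta$ for expectations in this model. Let $\bar\theta\ge1$ be a known bound on $\exp|\gamma^TX_j|$.

The \emph{outcome model} is $m_j(a,x;\beta)=\beta^TL_j(a,x)$, with $\beta$ in a fixed closed ball. The regressors $L_j$ have fixed dimension, are uniformly bounded, and are affine in $a_{(-j)}$ for each $a_j$. An example is regression on own treatment, the proportion treated and bounded functions of the covariates.

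To measure the extent of interference, fix $a_j$ and regard $Y_j(a_j,\cdot)$ as computed by a random decision tree. The tree looks up other individuals' treatments one at a time, without repetition, choosing the next individual in light of the previous answers. It then outputs a value in $[0,1]$. The tree is not observed. Call the number $D_j(a)$ of treatments looked up the \emph{tracing depth}. For a nonincreasing function $\tau$ with values in $(0,1]$, consider the assumption that the trees can be chosen with
\begin{equation}\label{tail}
\Pr\{D_j(a)>d\mid X\}\le\tau(d)\quad\text{for all } j,\ a \text{ and } d=0,1,\ldots.
\end{equation}
The choice $\tau\equiv1$ imposes nothing. Condition \eqref{tail} holds if $Y_j$ depends only on $a_j$ and the treatments of an unknown random set of contacts whose size has tail $\tau$ given $X$.

It can also hold when everyone affects everyone. Suppose each individual $l$ has a set of potential infectors that depends on $a_l$, with an arbitrary joint law for these sets. Independently, each individual is infected from the environment with probability $q\in(0,1)$, whatever the treatments. Infection then spreads from infected potential infectors. To decide whether $j$ is infected, trace contacts backward and stop at the first person infected from the environment. The order of tracing does not depend on who was so infected, so \eqref{tail} holds with $\tau(d)=(1-q)^d$. This is the ghost field device of percolation theory (Aizenman and Barsky, 1987).

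Let $\mathcal M_1$ be the set of laws for which the propensity model and \eqref{tail} hold. Let $\mathcal M_2$ be the set of laws, with covariates in the same support and any treatment mechanism, for which the outcome model holds and the eigenvalues of $E\{N^{-1}\sum_jL_jL_j^T\}$ exceed a fixed positive constant. The DR minimax risk is
\[
R_{k,N}(\alpha)=\inf_{\hDE}\ \sup_{\mathcal M_1\cup\mathcal M_2}E\{\hDE-\DE(\alpha)\}^2,
\]
where the infimum is over all estimators. Every lower bound below is proved within $\mathcal M_1$, with the propensity score known and with outcomes that are nonincreasing in every treatment.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $\Theta$, the covariate law, the constants of the outcome model and $\tau$, but not on $k$, $N$, $d$ or $\alpha$. Rates are expressed through
\[
\Psi(v)=\exp\{(\log v)^2/(2\sigma^2)\}.
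\]

\section{IPW Weights at Zero Coverage}

All estimators considered here have the residual bias correction form of Liu et al.\ (2018). Let $W_j(a,x;\vartheta)$ be given weights. Let $\Lambda,\Gamma\ge1$ be the smallest numbers such that $|W_j|\le\Lambda$ and $E_\vartheta(|W_j|\mid X=x)\le\Gamma$ for all $j$, $x$ and $\vartheta$.

From the first $\lfloor k/2\rfloor$ groups compute the least squares estimator $\hat\beta$ over the ball, and the estimator $\hat\vartheta$ of Lemma \ref{nuis}. Let $\mathbb P'$ denote the average over the remaining groups. Write $\hat m_j=m_j(\cdot\,;\hat\beta)$, $\hat W_j=W_j(A,X;\hat\vartheta)$ and $\bar W=N^{-1}\sum_j|\hat W_j|$. Define $\hDE(0)$ by truncating to $[-1,1]$ the quantity
\begin{equation}\label{est}
\begin{split}
&\mathbb P'\Bigl[N^{-1}\sum_j\{\hat m_j(1,\mathbf 0,X)-\hat m_j(0,\mathbf 0,X)\}\Bigr]\\
&\qquad+1(\mathbb P'\bar W^2\le5\Lambda\Gamma)\ \mathbb P'\Bigl[N^{-1}\sum_j\hat W_j\{Y_j-\hat m_j(A,X)\}\Bigr].
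\end{split}
\end{equation}
The indicator removes the correction when the weights are too variable to be compatible with the propensity model. Apart from the indicator, the truncation and the way the working models are fitted, the estimator of Liu et al.\ at $\alpha=0$ is \eqref{est} with
\begin{equation}\label{ipw}
W_j^{ipw}=(2a_j-1)\,1(a_{(-j)}=\mathbf 0)/f_\vartheta(a\mid x).
\end{equation}
With unrestricted interference, these weights leave little room for improvement.

\begin{proposition}\label{p1}
For every $\tau$, estimator \eqref{est} with weights \eqref{ipw} has mean squared error at most $N^C\Psi(N/\log N)/k$ on $\mathcal M_1\cup\mathcal M_2$. If $\tau\equiv1$, then
\[
R_{k,N}(0)\ge c\min\{1,\ N^{-C}\Psi(N/\log N)/k\}.
\]
\end{proposition}

Fix $\epsilon>0$. With $\tau\equiv1$, the risk at zero coverage therefore tends to zero if $\log N\le(1-\epsilon)\sigma(2\log k)^{1/2}$, and it does not if $\log N\ge(1+\epsilon)\sigma(2\log k)^{1/2}$.

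In the second regime the weights \eqref{ipw} are of no use even when interference is weak. If the propensity model holds with $\varsigma=\sigma$, then with probability tending to one every group has at least two treated members (see the proof of Proposition \ref{p1}). All the weights then vanish. The bias correction estimator equals the regression estimator, and a correct propensity model gives it no protection.

\section{Doubly Robust Estimation at Zero Coverage}

\subsection{Bias correction with extrapolation weights}

Put $t=e^b$ and $\theta_l=\exp(\gamma^Tx_l)$. The treatment probabilities $p_l(t)=t\theta_l/(1+t\theta_l)$ all tend to zero with $t$, whatever the covariates. The weights below extrapolate in $t$ to $t=0$. Since $t$ is unobserved, they are then averaged over its posterior distribution.

Let $n=\lceil\log k\rceil$, choose an integer $d\ge n$, and set
\[
T=n/(100\bar\theta d),\qquad \rho=(\log n)/n,\qquad I=[\rho^2T,\,T].
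\]
Let $\chi$ be the increasing affine map from $I$ onto $[-1,1]$, and let $P_i$ be the Legendre polynomials. The kernel
\[
K(t)=\frac{1(t\in I)}{|I|}\sum_{i=0}^n(2i+1)P_i\{\chi(t)\}P_i\{\chi(0)\}
\]
satisfies $\int K(t)P(t)\,dt=P(0)$ for every polynomial $P$ of degree at most $n$. Define
\begin{equation}\label{new}
W_j^{ext}=E_\vartheta(\omega_j\mid A=a,X=x),\qquad
\omega_j=\frac{2A_j-1}{f_\vartheta(A_j\mid X,b)}\,\frac{e^bK(e^b)}{g(b)} .
\end{equation}
Like the propensity score, these weights require only one-dimensional integrals over $b$. No sum over treatment vectors is needed.

\begin{proposition}\label{p2}
Let $d\ge\lceil\log k\rceil$ and $v=d\log k/(\log\log k)^2$. For every $\tau$ and $N$, estimator \eqref{est} with weights \eqref{new} satisfies
\[
\sup_{\mathcal M_1\cup\mathcal M_2}E\{\hDE(0)-\DE(0)\}^2\le C(\log k)^{10}\tau(d)^2+v^C\Psi(v)/k .
\]
\end{proposition}

\subsection{Minimax rates}

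The bound in Proposition \ref{p2} does not involve $N$. The next result shows that, for exponential and stretched exponential tails, the better of the two weights is optimal for all $k$ and $N$, up to a power of an effective group size.

\begin{proposition}\label{p3}
Suppose $\tau(d)=\exp(-\lambda d^\kappa)$ with $\lambda>0$ and $0<\kappa\le1$. Let
\[
N_*=\min\Bigl\{\frac{N}{\log N},\ \frac{(\log k)^{1+1/\kappa}}{(\log\log k)^2}\Bigr\}.
\]
Then
\[
N_*^{-C}\,\Psi(N_*)/k\ \le\ R_{k,N}(0)\ \le\ N_*^{C}\,\Psi(N_*)/k .
\]
The upper bound is attained by \eqref{est}, with weights \eqref{ipw} if the first term in $N_*$ is the smaller, and with weights \eqref{new} and a suitable $d$ otherwise.
\end{proposition}

The two bounds differ by at most a power of $\log k$. In particular,
\[
\sup_NR_{k,N}(0)=k^{-1}\exp\Bigl[\Bigl\{\frac{(1+1/\kappa)^2}{2\sigma^2}+o(1)\Bigr\}(\log\log k)^2\Bigr].
\]
The cost of arbitrarily large groups is thus less than any power of $k$ and more than any power of $\log k$. The effective group size exceeds the depth $(\log k)^{1/\kappa}$, beyond which tracing is negligible, by a factor of nearly $\log k$. This is because the difference of two shallow outcome laws can be concentrated at coverages much lower than the reciprocal of the depth.

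Heavier tails give a much slower rate, which is still uniform in $N$.

\begin{proposition}\label{p4}
Suppose $\tau(d)=(1+d)^{-\kappa}$ with $\kappa>0$. Then
\[
(\log k)^{-C}\le\exp\{2\kappa\sigma(2\log k)^{1/2}\}\,\sup_NR_{k,N}(0)\le(\log k)^{C}.
\]
\end{proposition}

\section{The Rest of the Direct Effect Curve}

Many groups may have coverage near a given $\alpha\in(0,1)$. In those groups, however, uptake depends on the covariates, whereas policy $\alpha$ treats everyone with the same probability. This difference vanishes only at zero and full coverage.

\begin{proposition}\label{p5}
For every $\tau$ and integer $r\ge1$ there is a constant $c_r>0$ such that, for $N\ge4r$ and all $\alpha$,
\[
R_{k,N}(\alpha)\ge c_r\{\alpha(1-\alpha)\}^{2r}\min(1,N^r/k).
\]
If $\tau(d)\to0$ as $d\to\infty$, then $\sup_NR_{k,N}(\alpha)\to0$ as $k\to\infty$ if and only if $\alpha\in\{0,1\}$.
\end{proposition}

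For example, suppose $\tau$ is exponential and $N\ge k^\epsilon$ for some $\epsilon>0$. Then the minimax risk is $k^{-1+o(1)}$ at zero coverage. Taking $r\ge1/\epsilon$ shows that it is bounded away from zero at every fixed $\alpha\in(0,1)$, including the average coverage in the study.

\section{Discussion}

In large groups, and under \eqref{tail} with $\tau(d)\to0$, robust inference is possible for the traditional direct effect but not for the interior of the curve. The lower bounds allow the propensity score to be known, while the upper bounds hold when either working model is correct. Hence, at the precision of Propositions \ref{p1}, \ref{p3} and \ref{p4}, neither double robustness nor estimation of the propensity score has a cost.

These three propositions also hold for the total effect $\mu_{11}-\mu_{00}$ of vaccinating everyone versus no one. For the upper bounds, replace $2a_j-1$ by an indicator of own treatment to estimate $\mu_{00}$, and exchange the treatment labels to estimate $\mu_{11}$. For the lower bounds, note that $\mu_{11}=0$ in all the examples used.

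The results have several limitations. Groups have a common size, the tuning of \eqref{new} uses $\tau$, and the rates rely on the normal tail of the random intercept, which is hard to check. The least favorable laws have outcomes that are strongly correlated within groups. The constants have not been optimized and no simulations were run, so no claim is made about performance at the size of the cholera study. Confidence intervals, adaptation to $\tau$, and sharp rates in the interior of the curve remain to be studied.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aizenman, M. and Barsky, D. J. (1987). Sharpness of the phase transition in percolation models. \emph{Comm. Math. Phys.} 108, 489--526.

Andersen, E. B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. \emph{J. R. Stat. Soc. B} 32, 283--301.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \emph{J. Econometrics} 32, 189--218.

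Cortez, M., Eichhorn, M. and Yu, C. L. (2022). Staggered rollout designs enable causal inference under interference without network knowledge. \emph{NeurIPS} 35.

Cortez-Rodriguez, M., Eichhorn, M. and Yu, C. L. (2023). Exploiting neighborhood interference with low-order interactions under unit randomized design. \emph{J. Causal Inference} 11.

Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. \emph{Found. Comput. Math.} 19, 297--331.

\emph{Extrapolation beyond overlap: Minimax risk and model sensitivity} (2026). arXiv:2612.45279.

Hudgens, M. G. and Halloran, M. E. (2008). Toward causal inference with interference. \emph{J. Amer. Statist. Assoc.} 103, 832--842.

Kandiros, V., Harshaw, C. and S\"avje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

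Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} 78, 2021--2042.

Lee, C., Zeng, D. and Hudgens, M. G. (2025). Efficient nonparametric estimation of stochastic policy effects with clustered interference. \emph{J. Amer. Statist. Assoc.} 120. arXiv:2212.10959.

Liu, L., Hudgens, M. G., Saul, B., Clemens, J. D., Ali, M. and Emch, M. E. (2018). Doubly robust estimation in observational studies with partial interference. arXiv:1806.07422.

Loomba, S. and Eckles, D. (2026). Off-policy causal estimation in networks. arXiv:2609.02756.

Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity} 4, 301--313.

Park, C. and Kang, H. (2022). Efficient semiparametric estimation of network treatment effects under partial interference. \emph{Biometrika} 109, 1015--1031.

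Sengupta, S., Imai, K. and Papadogeorgou, G. (2025). Low-rank covariate balancing estimators under interference. arXiv:2512.13944.

Tchetgen Tchetgen, E. J. and VanderWeele, T. J. (2012). On causal inference in the presence of interference. \emph{Stat. Methods Med. Res.} 21, 55--75.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Zhang, Y. and Imai, K. (2023). Individualized policy evaluation and learning under clustered network interference. arXiv:2311.02467.

\endgroup

\section*{Appendix}

\subsection*{Preliminary lemmas}

Let $u(b)=E_X\expit(\gamma^TX_1+b)$. Under the propensity model, the treatments given $b$ alone are i.i.d.\ Bernoulli with mean $u(b)$, and $u(b)\ge c\min(1,e^b)$.

\begin{lemma}\label{nuis}
There is an estimator $\hat\vartheta\in\Theta$, computed from $\lfloor k/2\rfloor$ groups, such that $EH^2\le C/k$ on $\mathcal M_1$, where
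\[
H^2=E_X\sum_a\{f_{\hat\vartheta}(a\mid X)^{1/2}-f_\vartheta(a\mid X)^{1/2}\}^2 .
\]
On $\mathcal M_2$, $E|\hat\beta-\beta|^2\le C/k$.
\end{lemma}

\noindent\emph{Proof.} Divide each group into $\lfloor N/2\rfloor$ pairs. Given $(X,b)$ and that exactly one member of the pair $(j,l)$ is treated, that member is $j$ with probability $\expit\{\gamma^T(X_j-X_l)\}$ (Andersen, 1970). Let $\hat\gamma$ maximize, over its box, the conditional log-likelihood averaged over all pairs, with concordant pairs contributing zero.

The pair scores at $\gamma$ are bounded, and they are independent with mean zero given the covariates and intercepts. So the gradient $\nabla$ at $\gamma$ has $E|\nabla|^2\le C/(kN)$. Throughout the box, the negative Hessian is at least $c$ times the average of $1(A_j\ne A_l)(X_j-X_l)(X_j-X_l)^T$. This is an average over groups of bounded i.i.d.\ matrices whose mean has eigenvalues at least $c$. By Chebyshev's inequality, the criterion is strongly concave with a fixed modulus except on an event of probability $C/k$. Off that event, $|\hat\gamma-\gamma|\le C|\nabla|$. Hence
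\[
E\min(1,N|\hat\gamma-\gamma|^2)\le C/k,\qquad E|\hat\gamma-\gamma|^2\le C/k .
\]
The same argument for the least squares criterion, whose gradient has second moment at most $C/k$, proves the claim about $\hat\beta$.

Next let $M(\vartheta)=E_\vartheta(A_1,A_1A_2)=(Eu(b),Eu(b)^2)$, and write $b=\nu+\varsigma Z$. The Jacobian determinant of $M$ in $(\nu,\varsigma)$ is $2\{Eu'(b)\}^2\operatorname{Cov}_*\{Z,u(b)\}$, where the covariance is under the law tilted by $u'(b)$. It is positive because $u$ is strictly increasing. For fixed $\gamma$, each level set of $M_1$ is a graph over $\varsigma>0$, and $M_2$ strictly increases along it. Thus $\vartheta\mapsto(\gamma,M(\vartheta))$ is smooth and injective with nonsingular derivative, and so it is bi-Lipschitz on $\Theta$.

Let $\hat M(\vartheta)$ be the sample average of $E_\vartheta\{(A_1,A_1A_2)\mid X\}$, and let $\bar M$ be the sample average of $(A_1,A_1A_2)$. Let $(\hat\nu,\hat\varsigma)$ minimize $|\hat M(\hat\gamma,\cdot,\cdot)-\bar M|$ over its box. Then
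\[
|M(\hat\vartheta)-M(\vartheta)|\le2\sup_\Theta|\hat M-M|+2|\bar M-M(\vartheta)|+C|\hat\gamma-\gamma| .
\]
Each derivative of $\hat M-M$ is an average of bounded centered i.i.d.\ terms, so the Sobolev inequality gives $E\sup_\Theta|\hat M-M|^2\le C/k$. Therefore $E|\hat\vartheta-\vartheta|^2\le C/k$.

Finally, $H^2\le2$, and $H^2$ is at most the Kullback--Leibler divergence between the two laws of $(X,b,A)$. That divergence is at most $C(N|\hat\gamma-\gamma|^2+|\hat\nu-\nu|^2+|\hat\varsigma-\varsigma|^2)$. \hfill$\square$

\begin{lemma}\label{upper}
Suppose that for all $j,x,\vartheta$, and every function $e_j=m_j-m_j(\cdot\,;\beta)$ with $m_j$ from $\mathcal M_1$ and $\beta$ in the ball,
\[
\bigl|E_\vartheta\{W_j(A,x;\vartheta)e_j(A,x)\mid X=x\}-\{e_j(1,\mathbf 0,x)-e_j(0,\mathbf 0,x)\}\bigr|\le\delta .
\]
Then $\hDE(0)$ has mean squared error at most $C(\delta^2+\Lambda\Gamma/k)$ on $\mathcal M_1\cup\mathcal M_2$.
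\end{lemma}

\noindent\emph{Proof.} Put $V=\Lambda\Gamma$. Truncation does not increase the error and bounds it by 2, so events of probability at most $CV/k$ may be ignored.

First take a law in $\mathcal M_1$. By Lemma \ref{nuis}, $\Pr(\Lambda H^2>1)\le C\Lambda/k$. Condition on a first half of the sample for which $\Lambda H^2\le1$. We have $E_{\hat\vartheta}\bar W^2\le V$. Since $f_\vartheta\le2f_{\hat\vartheta}+2(f_\vartheta^{1/2}-f_{\hat\vartheta}^{1/2})^2$,
\[
E_\vartheta\bar W^2\le2V+2\Lambda^2H^2\le4V,\qquad E_\vartheta\bar W^4\le4\Lambda^2V .
\]
By Chebyshev's inequality, the indicator in \eqref{est} is zero with probability at most $C\Lambda^2/(kV)\le CV/k$.

Without the indicator, \eqref{est} is an i.i.d.\ average with variance at most $CV/k$. Its correction term has mean $N^{-1}\sum_jE_\vartheta(\hat W_je_j)$, where $e_j=m_j-\hat m_j$. If $E_\vartheta$ were replaced by $E_{\hat\vartheta}$, the bias would be at most $\delta$. By the Cauchy--Schwarz inequality, this replacement changes the mean by at most
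\[
CE_X\sum_a\bar W|f_\vartheta-f_{\hat\vartheta}|\le CH(2E_\vartheta\bar W^2+2E_{\hat\vartheta}\bar W^2)^{1/2}\le CHV^{1/2}.
\]
The bound on $\mathcal M_1$ now follows from $EH^2\le C/k$.

Now take a law in $\mathcal M_2$. The first term of \eqref{est} has mean squared error at most $C/k$. In the second term, write $Y_j-\hat m_j=(Y_j-m_j)+(m_j-\hat m_j)$. Condition on the first half of the sample and on all covariates and treatments, which fixes the weights and the indicator. When the indicator is one, the first part has mean zero and variance at most $CV/k$. The second part is at most $C(5V)^{1/2}|\hat\beta-\beta|$ in absolute value. Apply Lemma \ref{nuis}. \hfill$\square$

\begin{lemma}\label{lower}
Let $N_0=\lfloor N/2\rfloor$, and let
\[
h(a,x)=\sum_{S}h_S(x)\prod_{l\in S}(1-a_l),\qquad\sum_S|h_S(x)|\le B,
\]
where the sums are over $S\subseteq\{1,\ldots,N_0\}$ with $|S|\le d$. Then for every $\vartheta\in\Theta$,
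\[
R_{k,N}(\alpha)\ge c\,\{Eh(\alpha\mathbf 1,X)\}^2\min\Bigl\{\frac{\tau(d)^2}{B^2},\ \frac1{kE_\vartheta h(A,X)^2}\Bigr\}.
\]
\end{lemma}

\noindent\emph{Proof.} For $\epsilon\in(0,1]$ define two laws $P_\pm$, both with propensity parameter $\vartheta$. Given $X$, and independently of $A$, generate a binary function $\xi(a)$ as follows. With probability $1-\tau(d)/2$, let $\xi$ be a fair coin not depending on $a$. Otherwise draw a set $S$ with probability $|h_S(X)|/B$, putting $\xi\equiv0$ if no set is drawn. If $S$ is drawn, let $\xi(a)=Z\prod_{l\in S}(1-a_l)$, where $Z$ is Bernoulli with mean $\{1\pm\epsilon\operatorname{sign}h_S(X)\}/2$.

Set $Y_j(a)=0$ for $j\le N_0$ and $Y_j(a)=(1-a_j)\xi(a)$ for $j>N_0$. One may think of $S$ as a chain of carriers leading to a shared water source. The outcomes are nonincreasing in $a$. The tracing depth is at most $d$, and it is zero except with probability $\tau(d)/2$. So $P_\pm\in\mathcal M_1$.

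The two conditional means of $\xi(a)$ given $X$ lie in $[1/4,3/4]$ and differ by $\epsilon\tau(d)h(a,X)/(2B)$. The data are a function of $(X,A,\xi(A))$. Hence the Kullback--Leibler divergence between the two samples is at most $(4/3)k\epsilon^2\tau(d)^2E_\vartheta h^2/B^2$. The two values of $\DE(\alpha)$ differ by at least $\epsilon\tau(d)|Eh(\alpha\mathbf 1,X)|/(4B)$.

Take $\epsilon^2=\min\{1,B^2/(k\tau(d)^2E_\vartheta h^2)\}$, so that the divergence is at most $4/3$. When the divergence between two laws is bounded, every estimator has mean squared error, under one of them, at least a constant times the squared difference of the targets (Tsybakov, 2009, Theorem 2.2). \hfill$\square$

\medskip
For $v\ge e$, multiplying $v$ by a fixed constant changes $\Psi(v)$ by a factor between $v^{-C}$ and $v^C$. Constant factors can likewise be absorbed into powers of $v$. Both facts are used without comment.

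\begin{lemma}\label{gauss}
Let $v\ge e$ and $\ell=\lceil\sigma^{-2}\log v\rceil$.
\begin{enumerate}
\item[(i)] For fixed $C_0$, all $\vartheta\in\Theta$ and $|b|\le\log v+C_0$, we have $1/g(b)\le v^C\Psi(v)$.
\item[(ii)] If $\varsigma=\sigma$, then for fixed $C_0$ we have $E[C_0/\{vu(b)\}]^{\ell}\le v^C/\Psi(v)$.
\item[(iii)] If $\varsigma=\sigma$ and $d\ge3$, then $d$ given members of a group are all untreated with probability at most $d^C/\Psi(d/\log d)$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} Part (i) follows from the form of the normal density. For (ii), $Eu(b)^{-\ell}\le C^\ell(1+Ee^{-\ell b})\le C^\ell e^{\ell^2\sigma^2/2}$. Also $C^\ell\le v^C$ and $v^{-\ell}e^{\ell^2\sigma^2/2}\le e^{\sigma^2/2}/\Psi(v)$. For (iii), take $v=d/\log d$. Then $(1-u)^d\le(e^{-du/\ell})^\ell\le\{\ell/(du)\}^\ell$ and $\ell/d\le C/v$, so (ii) applies. \hfill$\square$

\subsection*{Proof of Proposition \ref{p1}}

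The weights \eqref{ipw} have $\delta=0$ and $\Gamma=2$. Let $v=N/\log N$. If $a_{(-j)}=\mathbf 0$ and $-\log v-1\le b\le-\log v$, then
\[
f_\vartheta(a\mid x,b)\ge ce^b\exp(-\bar\theta Ne^b)\ge N^{-C}.
\]
Integrating over these $b$ and using Lemma \ref{gauss}(i) gives $\Lambda\le N^C\Psi(v)$. The upper bound follows from Lemma \ref{upper}.

For the lower bound, apply Lemma \ref{lower} with $h=\prod_{l\le N_0}(1-a_l)$, $B=1$ and $\varsigma=\sigma$. By Lemma \ref{gauss}(iii), $E_\vartheta h^2\le N^C/\Psi(v)$.

A group with at most one treated member has no treated member in one of two fixed disjoint sets of size $N_0$. The probability that the sample contains such a group is therefore at most $2kN^C/\Psi(v)$. This proves the statement made after the proposition. \hfill$\square$

\subsection*{Proof of Proposition \ref{p2}}

Since $n\ge5$, we have $\rho\le1/3$. The Legendre polynomials satisfy $|P_i(y)|\le1$ for $|y|\le1$, and $|P_i(y)|\le\{|y|+(y^2-1)^{1/2}\}^i$ for $|y|\ge1$. As $\chi(0)=-(1+\rho^2)/(1-\rho^2)$, for $i\le n$,
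\[
|P_i\{\chi(0)\}|\le\{(1+\rho)/(1-\rho)\}^n\le e^{3\rho n}=n^3 .
\]
Thus $|K|\le Cn^5/T$ and $\int|K|\le Cn^5$.

Because $E_\vartheta(|\omega_j|\mid X)=2\int|K|$, we get $\Gamma\le Cn^5$. If $e^b\in I$, then $e^b/f_\vartheta(a_j\mid x,b)\le C$ and $|b|\le\log v+C$. Both $n$ and $1/T$ are at most $Cv$. So Lemma \ref{gauss}(i) gives $|\omega_j|\le v^C\Psi(v)$, and hence $\Lambda\Gamma\le v^C\Psi(v)$.

It remains to bound $\delta$. Fix $j$ and $x$, and extend functions of $a_{(-j)}$ multilinearly to complex arguments $z$. By \eqref{new} and the substitution $t=e^b$,
\begin{equation}\label{ident}
E_\vartheta(W_j^{ext}e_j\mid X=x)=\int K(t)\{e_j(1,p(t),x)-e_j(0,p(t),x)\}\,dt,
\end{equation}
where $p(t)=(p_l(t))_{l\ne j}$.

Stop each decision tree after $d$ lookups, with output zero if it has not finished. Let $e_j^{d}$ be $e_j$ with $m_j$ replaced by the conditional mean of the stopped output. By \eqref{tail}, $|e_j-e_j^d|\le\tau(d)$ at binary arguments. The same bound holds at $p(t)$ for real $t\ge0$, because the extension there is an average of values at binary arguments.

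The extension of a tree is a sum over its leaves of the output times a product of factors $z_l$ or $1-z_l$. By induction on depth, a tree of depth at most $d$ has extension bounded by
\[
\max_l(|z_l|+|1-z_l|)^d\le\exp(2d\|z\|_\infty).
\]
The working model is affine and bounded at binary arguments, so its coefficients have bounded absolute sum. Its extension is therefore bounded by $C$ for $\|z\|_\infty\le1$. For complex $|t|\le n/(4\bar\theta d)$ we have $|p_l(t)|\le n/(2d)$. Hence, for $a=0,1$, the function $F_a(t)=e_j^d(a,p(t),x)$ is analytic and satisfies
\begin{equation}\label{disc}
|F_a(t)|\le Ce^n\qquad\text{for }|t|\le n/(4\bar\theta d).
\end{equation}
The derivation of \eqref{disc} used only $1\le n\le d$.

The radius in \eqref{disc} is $25T$. By Cauchy's estimates, $F_a$ differs on $[0,T]$ from its Taylor polynomial of degree $n$ by at most $C(e/25)^n\le Ck^{-2}$. The integral of that polynomial against $K$ is $F_a(0)$, and $p(0)=\mathbf 0$. So \eqref{ident} gives $\delta\le Cn^5\{\tau(d)+k^{-2}\}$. Apply Lemma \ref{upper}. \hfill$\square$

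\subsection*{Proof of Proposition \ref{p3}}

If $N_*=N/\log N$, the upper bound is Proposition \ref{p1}. Otherwise use Proposition \ref{p2} with $d=\max\{n,\lceil(\lambda^{-1}\log k)^{1/\kappa}\rceil\}$. Then $\tau(d)\le1/k$ and $cN_*\le v\le CN_*$.

For the lower bound take $\varsigma=\sigma$. Lemma \ref{lower} with $h\equiv1$ gives $R_{k,N}(0)\ge c/k$, so $N_*$ may be assumed larger than any fixed constant. This also forces $k$ and $N$ to be large. For a small constant $\eta>0$, put
\[
\ell=\lceil\sigma^{-2}\log N_*\rceil,\quad
J=\Bigl\lfloor\eta\min\Bigl(N_*^{1/2},\frac{\log k}{\log\log k}\Bigr)\Bigr\rfloor,\quad
s=\lfloor\eta^2N_*/J^2\rfloor,\quad d=sJ\ell .
\]
Then $J\ge2$, $s\ge1$ and $\eta^2N_*/2\le J^2s\le\eta^2N_*$. Also $\ell\le C\min(\log N,\log\log k)$. Since $\kappa\le1$,
\[
sJ\le2\eta\max\Bigl(N_*^{1/2},\frac{N_*\log\log k}{\log k}\Bigr)\le\frac{2\eta(\log k)^{1/\kappa}}{\log\log k}.
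\]
Therefore $\eta$ can be fixed so small that
\begin{equation}\label{budget}
6^{J\ell}\le k^{1/8},\qquad\tau(d)\ge k^{-1/8},\qquad s(J^2+1)\ell\le N_0 .
\end{equation}

Let $T_J$ be the Chebyshev polynomial of degree $J$, and define
\[
Q(y)=\frac{1-T_J(1-2y)}{2J^2y},\qquad\text{so that}\qquad Q(\sin^2\phi)=\frac{\sin^2J\phi}{J^2\sin^2\phi}.
\]
This polynomial has degree $J-1$, satisfies $Q(0)=1$, and satisfies $0\le Q(y)\le\min\{1,1/(J^2y)\}$ on $[0,1]$. All its roots lie in $(0,1]$. Hence the coefficients of $z\mapsto Q(1-z)$ alternate in sign, and their absolute values sum to $|Q(2)|\le6^J$.

Among the first $N_0$ individuals, form $(J^2+1)\ell$ disjoint blocks of size $s$. Let $\zeta_r$ be the product of $1-a_l$ over block $r$, and let $\bar\zeta$ be the average of $\zeta_r$ over the first $J^2\ell$ blocks. Define, for binary $a$,
\[
h(a)=Q(1-\bar\zeta)^\ell\prod_{r=J^2\ell+1}^{(J^2+1)\ell}\zeta_r .
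\]
A power $\bar\zeta^i$ is an average of products of at most $i$ distinct $\zeta_r$. So $h$ has the form required in Lemma \ref{lower}, with sets of size at most $d$ and with $B=6^{J\ell}$. Moreover $h(\mathbf 0)=1$ and $0\le h\le1$.

Condition on $b$, and write $u=u(b)$ and $w=1-(1-u)^s\ge1-e^{-su}$. The variables $1-\zeta_r$ are i.i.d.\ Bernoulli with mean $w$. By Chernoff's bound,
\[
\Pr(1-\bar\zeta<w/2\mid b)\le\exp(-J^2\ell w/8)\le\{8/(J^2w)\}^\ell .
\]
On the complementary event, $Q(1-\bar\zeta)\le2/(J^2w)$. The last $\ell$ blocks are independent of $\bar\zeta$, and they are all untreated with probability at most $e^{-su\ell}$. Since $e^{-su}/w\le1/(e^{su}-1)\le1/(su)$,
\[
E(h^2\mid b)\le E(h\mid b)\le2\Bigl(\frac{8e^{-su}}{J^2w}\Bigr)^\ell\le2\Bigl(\frac{8}{J^2su}\Bigr)^\ell\le2\Bigl(\frac{16}{\eta^2N_*u}\Bigr)^\ell .
\]
Lemma \ref{gauss}(ii) gives $E_\vartheta h^2\le N_*^C/\Psi(N_*)$. By Lemma \ref{lower} and \eqref{budget},
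\[
R_{k,N}(0)\ge c\min\{k^{-1/2},\ N_*^{-C}\Psi(N_*)/k\}.
\]
Finally $\Psi(N_*)\le\exp\{C(\log\log k)^2\}\le Ck^{1/2}$, which gives the stated bound. \hfill$\square$

\subsection*{Proof of Proposition \ref{p4}}

Since $c/k\le R_{k,N}(0)\le1$, it suffices to consider large $k$. Put $y=\sigma(2\log k)^{1/2}$, so that $\Psi(e^y)=k$.

For the upper bound, use Proposition \ref{p2} with $d=\lceil e^y/(\log k)^3\rceil$. Then $\tau(d)^2\le(\log k)^Ce^{-2\kappa y}$ and $v\le e^y/\log k$. For large $k$,
\[
v^C\Psi(v)/k\le\exp\{Cy-y\log\log k/(2\sigma^2)\}\le e^{-2\kappa y}.
\]

For the lower bound, take $d=\lceil e^y(\log k)^2\rceil$, $N\ge2d$, $\varsigma=\sigma$ and $h=\prod_{l\le d}(1-a_l)$. For large $k$ we have $d/\log d\ge e^y\log k$, and so $\Psi(d/\log d)\ge k\exp(y\log\log k/\sigma^2)$. By Lemma \ref{gauss}(iii), $kE_\vartheta h^2\le1$ for large $k$. Lemma \ref{lower} then gives $R_{k,N}(0)\ge c\tau(d)^2\ge(\log k)^{-C}e^{-2\kappa y}$. \hfill$\square$

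\subsection*{Proof of Proposition \ref{p5}}

Choose $\vartheta\in\Theta$ with $\gamma\ne0$, and let $\theta_l=\exp(\gamma^TX_l)$. Because the covariates have nonsingular covariance, $\Delta=E\{|\theta_1-\theta_2|/(\theta_1+\theta_2)\}>0$. Form $N_1=\lfloor N/4\rfloor$ disjoint pairs among the first $N_0$ individuals. To the pair $(j,l)$ attach the signed conditional likelihood residual
\[
\psi_{jl}=\operatorname{sign}(\theta_l-\theta_j)\,\frac{\theta_la_j(1-a_l)-\theta_ja_l(1-a_j)}{\theta_j+\theta_l}.
\]
In the logistic model, $\theta_lp_j(t)\{1-p_l(t)\}=\theta_jp_l(t)\{1-p_j(t)\}$ for every $t$. So, given $(X,b)$, these residuals are independent, have mean zero, and are bounded by one.

Let $h$ be the average, over all sets of $r$ pairs, of the product of their residuals. Distinct products are orthogonal, so
\[
E_\vartheta h^2\le\binom{N_1}{r}^{-1}\le(8r/N)^r .
\]
Since the covariates are i.i.d., $Eh(\alpha\mathbf 1,X)=\{\alpha(1-\alpha)\Delta\}^r$. The identity $a_j(1-a_l)=(1-a_l)-(1-a_j)(1-a_l)$ shows that Lemma \ref{lower} applies with $d=2r$ and $B=2^r$. This proves the lower bound. With $r=1$ and $N\ge k$, it shows that $\sup_NR_{k,N}(\alpha)$ does not tend to zero when $0<\alpha<1$.

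Now suppose $\tau(d)\to0$ and $\alpha=0$. Fix $d\ge1$ and put $T_0=1/(8\bar\theta d^2)$. In \eqref{new}, replace $K$ by the uniform density on $[T_0/2,T_0]$. Then $\Gamma\le2$, and $\Lambda$ has a bound that depends on $d$ but not on $k$ or $N$. By \eqref{disc} with $n=1$ and the Schwarz lemma, $|F_a(t)-F_a(0)|\le C/d$ on $[0,T_0]$. So \eqref{ident} gives $\delta\le C\{\tau(d)+1/d\}$. By Lemma \ref{upper},
\[
\limsup_{k\to\infty}\ \sup_NR_{k,N}(0)\le C\{\tau(d)+1/d\}^2,
\]
and the right side tends to zero as $d\to\infty$.

Exchanging the two treatment labels preserves all the assumptions, with $(\gamma,\nu)$ replaced by $(-\gamma,-\nu)$. It maps $\DE(1)$ to $-\DE(0)$, which gives the case $\alpha=1$. \hfill$\square$

\end{document}
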